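# Time-Constrained Energy Minimization for Parallel DAG Workflows with Independent Random Sizes: A Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a workflow of stochastic jobs that must finish by a hard deadline on $m$ identical processors. The precedence constraints form an arbitrary Directed Acyclic Graph (DAG). Job sizes are independent, have known distributions with finite support, and are discovered during execution. Each processor can run at any speed $s\ge 0$ and then draws power $s^\alpha$. For every fixed rational $\alpha>1$, we compute in polynomial time an online policy that always meets the deadline and whose expected energy is at most $6(12\alpha)^{\alpha-1}$ times that of the best online policy. The factor does not depend on the graph, the distributions or the number of processors. Our policy is non-preemptive, while the benchmark may preempt and migrate jobs. The proof rests on a family of convex inequalities satisfied by every online policy. They imply that, up to a constant factor, all adaptivity can be reduced to a fixed timetable and two counters read at the start of each job. We also show that no such guarantee holds against a clairvoyant scheduler, or for the type of policy that is optimal when jobs run one after another.

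**Keywords:** Energy minimization, speed scaling, stochastic scheduling, precedence constraints, approximation algorithms.

## 1 Introduction

A scheduler with a hard deadline must be prepared for the largest possible workload, although its energy bill is an average over all workloads. For one random job, the best compromise was found by Lorch and Smith [2]. Anselmi, Gaujal and Gottlieb [1] recently solved the problem for a DAG of random jobs read as a *flowchart*, in which one processor follows one random path. In their Remark 1, they distinguish this from the usual reading of a DAG in high-performance computing. There the DAG is a *workflow*: every job is executed, and the edges are precedence constraints.

This paper treats the workflow problem on any number of processors. The scheduler must now decide which jobs to run as well as how fast. Its state includes the progress of every branch, so the natural dynamic program has exponentially many states. We show that a convex program of polynomial size nevertheless determines the optimal expected energy within a constant factor, and that its solution gives a simple policy.

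### 1.1 Motivation and Practical Relevance

**Why workflows?** Parallel applications fork and synchronize. A job that waits for many branches inherits the largest of their delays, so an event that is rare on one branch can be routine at a synchronization point. A single execution path has no such effect.

**Why compare with the best online policy?** This benchmark measures the energy that a better scheduler could actually save. A clairvoyant scheduler, which knows all sizes in advance, can be better than every online policy by an unbounded factor. We show that this happens even when each size is announced as soon as its job becomes ready.

### 1.2 Contribution

Throughout, job sizes are independent with known, finitely supported distributions, speeds are unbounded, and the power is $s^\alpha$ with $\alpha>1$. Statements about running time assume that $\alpha$ is a fixed rational number.

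- **A constant-factor policy.** For every DAG and every $m$, we compute in polynomial time a policy that always meets the deadline and uses at most $6(12\alpha)^{\alpha-1}$ times the optimal online expected energy (Theorems 6 and 7).
- **Inequalities valid for all online policies.** The lower bound consists of one convex inequality for each pair of comparable jobs (Theorem 2). It covers policies that let one branch react to another and that control the order in which information arrives.
- **A structure theorem.** With unlimited processors, every online policy can be replaced by one in which each job follows a fixed speed profile, scaled according to the number of its ancestors that overran a fixed date. The expected energy and the expected completion time of *every* job grow by at most a factor depending on $\alpha$ (Theorem 5).
- **Makespan objectives.** We obtain constant-factor approximations of the best online expected makespan, under a budget on expected energy or a cap on total power (Corollary 8).
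- **Two obstructions.** Policies of the form that is optimal in [1] can lose an unbounded factor on workflows (Proposition 1). The clairvoyant optimum can underestimate the online optimum by an unbounded factor (Proposition 9).

The constant is large: it is $144$ for $\alpha=2$ and $7776$ for $\alpha=3$. We have not optimized it. What the result establishes is that the loss does not grow with the size or depth of the graph, the number of processors, or the variability of the jobs.

### 1.3 Organization

Section 2 discusses earlier work and Section 3 gives the model. Section 4 collects preliminaries and explains why two natural approaches fail. Section 5 treats unlimited processors and contains the main argument. Section 6 adds the deadline and the processor limit and gives the algorithm. Section 7 lists open questions.

## 2 Related Work

**Offline Scheduling.** The algorithmic study of speed scaling began with Yao, Demers and Shenker [3]. For known sizes and precedence constraints, Pruhs, van Stee and Uthaisombut [4] gave a polylogarithmic approximation of the makespan under an energy budget. They also observed that an optimal schedule has constant total power. Convex programming followed by Graham's list scheduling [5] achieves the factor $2-1/m$ [6]; see also [7], and [8] for a given mapping of jobs to processors. Makarychev and Panigrahi [9] obtained a $(1+\varepsilon)$-approximation for malleable jobs with power-law speedup, which amounts to a cap on total power. All these algorithms take the sizes as input.

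**Online Scheduling.** Without distributional information, Sun, He, Hsu and Fan [10] proved a tight competitive ratio $\Theta(\ln^{1-1/\alpha}m)$ for makespan plus energy, for parallel jobs whose current parallelism is visible. When the graph itself is revealed online, the lower bound is polynomial [9]. Slack reclamation [11] saves energy on task graphs while preserving the deadline, and its savings are assessed by simulation.

**Stochastic Speed Scaling.** Size distributions have been exploited for one job [2], for sequences of jobs [12] and for flowcharts [1]. On multiprocessors, Xian, Lu and Li [13] proposed a heuristic based on load balancing. Khanna [14] recently obtained network-independent ratios for flow time plus energy in queueing networks. That model concerns long-run averages and has neither deadlines nor synchronization between branches.

**Relaxations of Online Policies.** Bounding all online policies by a mathematical program is a standard method in stochastic scheduling [15, 16]. In those works the scheduler does not control the durations, and the guarantees for weighted completion time depend on their variability. Comparison with the best online policy has also been developed in Bayesian selection [17]. The expression $b+\sum_j\mathbb E(X_j-b)^+$, which we use repeatedly, is a classical bound on an expected maximum [18], with a counterpart for project networks [19].

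**Positioning of our Work.** We know of no earlier constant-factor guarantee for expected energy with random sizes, arbitrary precedence constraints and a hard deadline, even with unlimited processors. We borrow the outline "convex program, then list scheduling" from [6]. One step of our lower bound is a weighted form of the constant-power observation of [4]. The new ingredients are the inequalities of Theorem 2 and their conversion into a timetable with a loss that does not accumulate along the graph.

## 3 Energy-Optimization Framework

### 3.1 Processing Units

There are $m$ identical processors. Each has its own speed $s\in\mathbb R_+$ and draws power $s^\alpha$, where $\alpha>1$. As in [1], speed changes are immediate and free. We write

$$\beta:=\alpha-1,\qquad \gamma:=\frac{\alpha}{\alpha-1},\qquad \kappa:=2\gamma .$$

We will use the relations $\gamma=1+1/\beta$, $\;\kappa-1=1+2/\beta$, $\;\gamma^\beta\le e$ and $\sum_{r\ge0}\gamma^{-r}=\alpha$.

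### 3.2 Task

The task consists of jobs $1,\dots,K$, which are the vertices of a DAG $G$. We write $j\prec i$ if $j\neq i$ and there is a directed path from $j$ to $i$. The set of *ancestors* of $i$ is $A_i:=\{j:j\prec i\}$. A *chain* is a set of pairwise comparable jobs. If $C_j$ denotes the completion time of $j$, then job $i$ becomes *ready* at time

$$R_i:=\max_{j\in A_i}C_j,$$

with $R_i=0$ if $A_i$ is empty.

Each job $j$ is described by a finite rooted tree. Its non-root vertices are called *blocks*, and block $a$ requires work $w_a>0$. The job executes, in order, the blocks of a random path $\Pi_j$ that starts at the root and may stop at any vertex. If the path stops at the root, the job is *empty* and completes as soon as it is ready.

The paths $\Pi_1,\dots,\Pi_K$ are independent, and their distributions are part of the input. For a block $a$ of job $j$, let $p_a:=\mathbb P(a\in\Pi_j)$. We assume $p_a>0$, and we denote by $N\ge1$ the total number of blocks.

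**Remark 1** A job whose size $W\in\{\omega_1<\dots<\omega_n\}$ is discovered only at completion corresponds to a tree that is a line. Its $r$-th block has work $\omega_r-\omega_{r-1}$, with $\omega_0=0$, and is executed when $W\ge\omega_r$. A job whose size is announced when it becomes ready corresponds to a star. A job may also be a whole flowchart in the sense of [1], with finitely supported sizes, once it is unfolded into a tree. Running times then refer to the size of that tree.

### 3.3 Scheduler

When a job becomes ready, and whenever one of its blocks ends, the scheduler observes the next block or learns that the job is complete. At time $0$ and after each observation, a *policy* selects measurable speed functions for the ready unfinished jobs. These may depend on everything observed so far, and they are followed until the next observation.

At most $m$ jobs have positive speed at any time. Preemption, migration and idling are allowed. We say that processors are *unlimited* if $m\ge K$. A policy must finish in finite time and with finite energy on every realization.

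Let $t_a$ be the time during which block $a$ is processed and $E_a$ the energy spent on it. Both are zero if $a$ is not executed. Let $T_j:=\sum_{a\in\Pi_j}t_a$. We use three consequences of the definition.

- **(F1)** If two realizations differ only on a set $S$ of jobs, the two executions coincide until the first time a job of $S$ is ready. In particular, $R_j$ does not depend on $\Pi_j$.
- **(F2)** On the event $\{a\in\Pi_j\}$, the quantities $t_a$ and $E_a$ are functions of $(\Pi_l)_{l\ne j}$ alone. Indeed, the tree determines the blocks before $a$, and the blocks after $a$ have not been observed.
- **(F3)** Fixing the paths of all jobs outside $A_k$ turns a policy into a policy for the sub-workflow $A_k$. The outside jobs are simply simulated.

### 3.4 Problem Statement

A policy is *feasible* if it completes all jobs by time $D$ on every realization. The optimal online expected energy is

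$$\mathcal E_G^*(D):=\inf_{\pi\text{ feasible}}\ \mathbb E^\pi\Big[\sum_aE_a\Big].\tag{1}$$

We take policies to be deterministic. Randomization cannot lower (1), as one sees by conditioning on the random seed.

## 4 Existing Results and Preliminaries

### 4.1 Speed Profiles and Nominal Durations

For a given amount of work and time, a constant speed uses the least energy. Hence every executed block satisfies

$$E_a\ge w_a^\alpha\,t_a^{-\beta}.\tag{2}$$

A vector $x=(x_a)>0$ of *nominal durations* specifies a speed profile for every job, in which block $a$ runs at speed $w_a/x_a$. The nominal duration of job $j$ and the nominal expected energy are

$$\tau_j:=\sum_{a\in\Pi_j}x_a,\qquad \mathcal E(x):=\sum_ap_aw_a^\alpha x_a^{-\beta}.$$

The random variables $\tau_j$ are independent, and they are linear in $x$.

Every policy *induces* nominal durations through the equations

$$p_aw_a^\alpha x_a^{-\beta}=\mathbb E[E_a].\tag{3}$$

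Its expected energy is then $\mathcal E(x)$. By (2) and Jensen's inequality, the induced durations satisfy

$$x_a\le\mathbb E[t_a\mid a\in\Pi_j]\qquad\text{for every block $a$ of job $j$}.\tag{4}$$

### 4.2 Difficulty of the Parallel Case

**The Proportional Policy.** The optimal policy for a flowchart runs each job at a fixed profile divided by the time that remains when the job starts [1, Theorem 5]. With unlimited processors, call a policy *proportional* if it starts each job $j$ at time $R_j$ and runs block $a$ at speed $\phi_a/(D-R_j)$, for some constants $\phi_a>0$. On workflows, no choice of these constants suffices.

**Proposition 1** *Fix $\alpha>1$. For every $n\ge2$ there is a workflow with $n^{n+1}+1$ jobs and unlimited processors on which every feasible proportional policy has expected energy $\Omega\big((n/\ln n)^{\alpha-1}\big)\,\mathcal E_G^*(D)$.*

*Proof* Let $D=1$. Take $n^n$ parallel chains of $n$ jobs. Each of these jobs has size $1$ with probability $1/n$ and is empty otherwise. All chains precede a final job of deterministic size $n^{n/\alpha}$.

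One feasible policy gives time $2^{-r-1}$ to the $r$-th nonempty job of each chain and time $1/2$ to the final job. The number $B$ of nonempty ancestors of a chain job satisfies

$$\mathbb E[2^{\beta B}]\le(1+2^\beta/n)^n\le\exp(2^\beta).\tag{5}$$

Each chain therefore costs $O(1)$ in expectation, and $\mathcal E_G^*(1)=O(n^n)$.

Under a feasible proportional policy, a nonempty chain job $j$ uses a fixed fraction $f_j\in(0,1)$ of the remaining time, and costs at least $f_j^{-\beta}$. Call one of the $n^n$ chains *slow* if its fractions sum to more than $\ln n$. By convexity, a chain that is not slow has expected energy at least $\frac1n\sum_jf_j^{-\beta}\ge(n/\ln n)^\beta$. This proves the claim if at most half of the chains are slow.

Otherwise, with probability at least $1-(1-n^{-n})^{n^n/2}\ge1-e^{-1/2}$, some slow chain has no empty job. That chain leaves time $\prod_j(1-f_j)\le1/n$ for the final job, which then costs at least $n^nn^\beta$. □

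**The Clairvoyant Bound.** A second approach is to solve the deterministic problem on each realization and compare with its average cost. Proposition 9 shows that this benchmark can be too small by a factor of order $(\log K/\log\log K)^{\alpha-1}$. A constant-factor analysis therefore needs a lower bound that accounts for what the scheduler does not yet know.

## 5 Timetables for Unlimited Processors

In this section processors are unlimited and there is no deadline. A policy for $m$ processors is also a policy in this setting, so the lower bound below applies to every $m$.

### 5.1 Inequalities Satisfied by Every Policy

Let $x$ be nominal durations, and let $u=(u_i)$ and $z=(z_{ki})_{k\prec i}$ be nonnegative. We say that $(x,u,z)$ satisfies the *overrun inequalities* if

$$z_{ki}+\kappa\sum_{j\in A_i\setminus A_k}\mathbb E\big(u_j+\tau_j-u_i-z_{ki}\big)^+\ \le\ u_i-u_k\qquad\text{for all }k\prec i.\tag{6}$$

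One may think of $u_i$ as a date for job $i$. The set $A_i\setminus A_k$, which contains $k$, consists of the jobs that $i$ must wait for and $k$ need not. The gap between the two dates has to pay for their total expected overrun. The constraints (6) are jointly convex in $(x,u,z)$.

**Theorem 2** *Let $\pi^\circ$ be any policy, with ready times $R_i^\circ$ and induced nominal durations $x$. There exist $u,z\ge0$ such that $(x,u,z)$ satisfies (6) and $u_i\le2\kappa\,\mathbb E[R_i^\circ]$ for every job $i$.*

The difficulty is that $\pi^\circ$ may slow down the ancestors of $k$ after seeing that an unrelated job is long. Delays on different branches are then correlated, and one can hide behind another. We handle this by putting prices on energy and comparing each execution with one in which the long jobs did not occur.

*Proof* Throughout, $x$ and $\tau_j$ are those induced by $\pi^\circ$. For an arbitrary policy, define the normalized energy

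$$Y_a:=\frac{E_a}{p_aw_a^\alpha x_a^{-\beta}}.$$

Under $\pi^\circ$ we have $\mathbb E[Y_a]=1$. Under any policy, (2) gives $p_aY_a\ge(x_a/t_a)^\beta$ for every executed block. Apply the inequality $y+y^{-\beta}/\beta\ge\gamma$, valid for $y>0$, with $y=t_a/x_a$. Summing over the executed blocks of job $j$ gives

$$T_j+\frac1\beta\sum_{a\in\Pi_j}x_ap_aY_a\ \ge\ \gamma\,\tau_j.\tag{7}$$

**Step 1: markings and the inductive claim.** A *marking* of a set $S$ of jobs is a family of random variables $\xi_j\in\{0,1\}$, $j\in S$, where each $\xi_j$ is determined by $\Pi_j$ and an independent coin of its own. Marks are used only in the analysis and are not seen by the scheduler. Put

$$q_j:=\mathbb P(\xi_j=1),\qquad q:=\sum_{j\in S}q_j,\qquad g:=\sum_{j\in S}\mathbb E[\xi_j\tau_j].$$

The marking is *light* if $q\le1/\kappa$.

Define numbers $v_i\ge0$ in topological order. Set $v_i=0$ if $A_i$ is empty, and otherwise

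$$v_i:=\max\ \frac{v_k+\kappa\sum_jq_jv_j+g/2}{1+\kappa q},\tag{8}$$

where the maximum is over $k\in A_i$ and light markings of $A_i\setminus A_k$. It is attained, because a light marking is described by finitely many conditional probabilities that range over a compact set.

We claim that for every $i$ there is a vector $\lambda^i\ge0$, supported on the blocks of $A_i$, such that **every** policy for the sub-workflow $A_i$ satisfies

$$\mathbb E\big[R_i+\lambda^i\cdot(Y-\mathbf 1)\big]\ \ge\ v_i.\tag{9}$$

If $A_i$ is empty, take $\lambda^i=0$. Otherwise, assume the claim for all ancestors of $i$, and fix $k$ and a marking that attain (8). In Steps 1 to 4, sums over $j$ range over $A_i\setminus A_k$. For a block $a$ of such a job $j$, let

$$\nu_a:=\frac{x_a}{\beta}\,\mathbb P(a\in\Pi_j,\ \xi_j=1),$$

and let $\nu_a=0$ for all other blocks. Then $\nu\cdot\mathbf 1=g/\beta$. Define

$$\lambda^i:=\frac{\lambda^k+\kappa\sum_jq_j\lambda^j+\nu}{1+\kappa q}.\tag{10}$$

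Fix a policy for $A_i$. Steps 2 to 4 prove (9) for this policy.

**Step 2: bounding the weighted power.** Let $Y_a(t)$ be the part of $Y_a$ spent by time $t$, and let $\rho(t):=\frac{d}{dt}\,\lambda^i\cdot Y(t)$. The scheduler knows $\rho(t)$, since it knows the current blocks and their speeds. It can therefore replay its own execution with each time element $dt$ stretched to $h(t)\,dt$ and all speeds divided by $h(t)$, where

$$h(t):=\max\{1,(\beta\rho(t))^{1/\alpha}\}.$$

This is again a policy, and it finishes in finite time because $h\le1+\beta\rho$.

The contribution of the time element to $R_i+\lambda^i\cdot Y$ changes from $(1+\rho)\,dt$ to $(h+\rho h^{-\beta})\,dt$. This is no larger, since $h$ minimizes $y+\rho y^{-\beta}$ over $y\ge1$. The new weighted power is $\rho h^{-\alpha}\le1/\beta$. It is thus enough to prove (9) for policies that satisfy $\rho\le1/\beta$ on every realization.

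For such a policy, let

$$F(t):=t+\lambda^k\cdot Y(t).$$

By (10) and $\kappa q\le1$, we have $\lambda^k\le2\lambda^i$. Hence the slope of $F$ lies between $1$ and $1+2/\beta=\kappa-1$.

**Step 3: removing the marked outcomes.** Construct a second realization $\Pi'$ as follows. For each marked job $j$, draw $\Pi_j'$ afresh from the law of $\Pi_j$ given $\xi_j=0$. Keep all other paths. Then $\Pi'$ is independent of $\xi$, and its law is that of $\Pi$ conditioned on no job being marked. Primes refer to the execution of the same policy on $\Pi'$.

The jobs of $A_k$ are never marked. Under $\Pi'$ they keep their original law and are independent of the other jobs. By (F3), the induction hypothesis for $k$, and $R_i'\ge R_k'$,

$$\mathbb E[F'(R_i')]\ \ge\ v_k+\lambda^k\cdot\mathbf 1.\tag{11}$$

Let $\chi_j$ be the indicator that $j$ is the only marked job. We show that, on every outcome,

$$F(R_i)-F'(R_i')\ \ge\ \sum_j\chi_jT_j-(\kappa-1)\sum_j\xi_j(R_i'-R_j').\tag{12}$$

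If no job is marked, both sides vanish. Otherwise, let $\sigma:=\min\{R_j':\xi_j=1\}$. By (F1), the two executions coincide until $\sigma$, and no marked job is ready before $\sigma$ in either of them. Therefore $F(\sigma)=F'(\sigma)$ and $R_i-\sigma\ge\sum_j\chi_jT_j$. The slope bounds of Step 2 give

$$F(R_i)\ge F(\sigma)+\sum_j\chi_jT_j,\qquad F'(R_i')\le F(\sigma)+(\kappa-1)(R_i'-\sigma).$$

Since $R_i'-\sigma\le\sum_j\xi_j(R_i'-R_j')$, this proves (12).

**Step 4: taking expectations.** The probability that no job is marked is at least $1-q\ge(\kappa-1)/\kappa$. Since $R_i-R_j\ge0$, the description of the law of $\Pi'$ gives

$$(\kappa-1)\,\mathbb E\big[\xi_j(R_i'-R_j')\big]=(\kappa-1)\,q_j\,\mathbb E[R_i-R_j\mid\xi=0]\le\kappa q_j\,\mathbb E[R_i-R_j].\tag{13}$$

By independence, $\mathbb E[\chi_j\tau_j]\ge(1-q)\,\mathbb E[\xi_j\tau_j]$. By (F2), every block $a$ of $j$ satisfies

$$\frac{x_ap_a}{\beta}\,\mathbb E[\xi_jY_a]=\frac{x_ap_a}{\beta}\,\mathbb P(\xi_j=1\mid a\in\Pi_j)\,\mathbb E[Y_a]=\nu_a\,\mathbb E[Y_a].$$

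Multiply (7) by $\chi_j$, use $\chi_j\le\xi_j$ in the energy term, and sum over $j$. Since $\gamma(1-q)\ge\gamma-\frac12=\frac12+\frac1\beta$, we obtain

$$\sum_j\mathbb E[\chi_jT_j]\ \ge\ \gamma(1-q)\,g-\nu\cdot\mathbb E[Y]\ \ge\ \frac g2-\nu\cdot\mathbb E[Y-\mathbf 1].\tag{14}$$

Together, (11)–(14) give

$$\mathbb E\big[R_i+(\lambda^k+\nu)\cdot(Y-\mathbf 1)\big]+\kappa\sum_jq_j\,\mathbb E[R_i-R_j]\ \ge\ v_k+\frac g2.$$

By (F3) and the induction hypothesis, we also have $\mathbb E[R_j+\lambda^j\cdot(Y-\mathbf 1)]\ge v_j$ for each $j$. Add these inequalities with weights $\kappa q_j$. The terms $\mathbb E[R_j]$ cancel, and by (10) and (8),

$$(1+\kappa q)\,\mathbb E\big[R_i+\lambda^i\cdot(Y-\mathbf 1)\big]\ \ge\ v_k+\kappa\sum_jq_jv_j+\frac g2=(1+\kappa q)\,v_i.$$

This proves (9).

**Step 5: conclusion.** Apply (9) to $\pi^\circ$, using (F3). Since $\mathbb E[Y]=\mathbf 1$ under $\pi^\circ$, we get $v_i\le\mathbb E[R_i^\circ]$. Set $u_i:=2\kappa v_i$.

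Now take any pair $k\prec i$, and write $X_j:=u_j+\tau_j-u_i$ for $j\in A_i\setminus A_k$. By (8), every light marking of this set satisfies

$$u_i-u_k\ \ge\ \kappa\sum_j\mathbb E[\xi_jX_j].\tag{15}$$

Let $z_{ki}$ be the least $z\ge0$ with $\sum_j\mathbb P(X_j>z)\le1/\kappa$, and mark $j$ whenever $X_j>z_{ki}$. If $z_{ki}>0$, then $\sum_j\mathbb P(X_j\ge z_{ki})\ge1/\kappa$. In that case, also mark outcomes with $X_j=z_{ki}$, with the probability that makes $q=1/\kappa$. In both cases $\kappa q\,z_{ki}=z_{ki}$, so the right side of (15) equals

$$z_{ki}+\kappa\sum_j\mathbb E(X_j-z_{ki})^+ .$$

This is (6). □

### 5.2 Construction of a Timetable

The inequalities (6) control the expected *length* of overruns. Our policy needs control of their expected *number*, because an overrun that is short on average may still be much longer than the job it delays. Given $x$, define dates $b_i$ in topological order by

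$$b_i:=\min\Big\{b\ge0:\ \sum_{j\in A_i}\mathbb P(b_j+\tau_j>b)\le\frac1\kappa\Big\}.\tag{16}$$

We call $(b_i)$ the *timetable* of $x$. Also let

$$\Phi_i(b):=b+\kappa\sum_{j\in A_i}\mathbb E(b_j+\tau_j-b)^+ .$$

The next lemma shows that passing from $u$ to the timetable costs a factor of two, whatever the depth of the graph.

**Lemma 3** *If $(x,u,z)$ satisfies (6), then $b_i\le\Phi_i(b_i)\le2u_i$ for every job $i$.*

*Proof* The first inequality is immediate. The function $\Phi_i$ is convex, with right derivative $1-\kappa\sum_{j\in A_i}\mathbb P(b_j+\tau_j>b)$. Hence $b_i$ minimizes it over $b\ge0$.

We argue by induction. If $A_i$ is empty, then $\Phi_i(b_i)=0$. Otherwise, choose $k\in A_i$ that maximizes $b_k-u_k$, and put

$$b:=b_k+(u_i-u_k)+z_{ki}.$$

By (6), $b\ge b_k$. So for $j\in A_k$ we have $b_j+\tau_j-b\le b_j+\tau_j-b_k$. For $j\in A_i\setminus A_k$, the choice of $k$ gives $b_j+\tau_j-b\le u_j+\tau_j-u_i-z_{ki}$. Therefore

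$$\begin{aligned}\Phi_i(b_i)\le\Phi_i(b)&\le\Phi_k(b_k)+(u_i-u_k)+z_{ki}+\kappa\sum_{j\in A_i\setminus A_k}\mathbb E(u_j+\tau_j-u_i-z_{ki})^+\\&\le2u_k+2(u_i-u_k)=2u_i.\end{aligned}$$

□

### 5.3 Execution of a Timetable

The number of *late ancestors* of job $i$ is

$$L_i:=\big|\{j\in A_i:\ b_j+\tau_j>b_i\}\big|.\tag{17}$$

It refers to nominal durations only, and not to the actual clock. It is known when $i$ becomes ready and is independent of $\Pi_i$. By (16), it is a sum of independent indicators with total mean at most $1/\kappa<1/2$. Hence

$$\mathbb E[e^{L_i}]\le\exp\Big(\frac{e-1}2\Big)<2.362.\tag{18}$$

We let job $i$ multiply its nominal speeds by $\gamma^{L_i}$. This turns the probabilistic condition (16) into a bound that holds on every realization.

**Lemma 4** *For every nonempty chain $\mathcal C$ and every realization,*

$$\sum_{i\in\mathcal C}\gamma^{-L_i}\tau_i\ \le\ \alpha\,\max_{i\in\mathcal C}(b_i+\tau_i).$$

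*Proof* Let $I_i:=[b_i,b_i+\tau_i)$. Fix $\theta\ge0$, and let $i_1\prec i_2\prec\cdots$ be the jobs of $\mathcal C$ whose intervals contain $\theta$. For $l<r$ we have $b_{i_l}+\tau_{i_l}>\theta\ge b_{i_r}$, so $L_{i_r}\ge r-1$. Consequently,

$$\sum_{i\in\mathcal C}\gamma^{-L_i}\,\mathbf 1\{\theta\in I_i\}\le\sum_{r\ge0}\gamma^{-r}=\alpha .$$

Integrate over $\theta$ from $0$ to $\max_{i\in\mathcal C}(b_i+\tau_i)$. □

**Theorem 5** *Assume unlimited processors. Let $\pi^\circ$ be any policy, $x$ its induced nominal durations, and $b$ the timetable of $x$. Consider the policy that starts each job $i$ when it is ready and runs each of its blocks $a$ at speed $\gamma^{L_i}w_a/x_a$. For every block $a$ and every job $i$, this policy satisfies*

$$\mathbb E[E_a]\le2.37\,\mathbb E[E_a^\circ],\qquad \mathbb E[C_i]\le8\alpha\gamma\,\mathbb E[C_i^\circ].$$

*Proof* The energy of a block of job $i$ is its nominal energy multiplied by $\gamma^{\beta L_i}\le e^{L_i}$. The first bound follows from (3), (18) and the independence of $L_i$ and $\Pi_i$.

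The time $C_i$ is the total duration of some chain that ends at $i$. By Lemma 4,

$$C_i\le\alpha\Big(b_i+\tau_i+\sum_{j\in A_i}(b_j+\tau_j-b_i)^+\Big).\tag{19}$$

Hence $\mathbb E[C_i]\le\alpha\big(\Phi_i(b_i)+\mathbb E[\tau_i]\big)$. Theorem 2 and Lemma 3 give $\Phi_i(b_i)\le8\gamma\,\mathbb E[R_i^\circ]$, and (4) gives $\mathbb E[\tau_i]\le\mathbb E[T_i^\circ]$. Finally, $R_i^\circ+T_i^\circ\le C_i^\circ$. □

## 6 Speed Policy for $m$ Processors and a Hard Deadline

### 6.1 Convex Relaxation and Online Policy

Consider the following program in the variables $x>0$ and $u,z\ge0$:

$$\begin{aligned}
\mathcal V:=\inf\quad&\mathcal E(x)&&&\text{(20a)}\\
\text{s.t.}\quad&(x,u,z)\text{ satisfies (6)},&&&\text{(20b)}\\
&\frac{u_j}{2\kappa}+\tau_j\le D&&\text{for every job $j$ and every possible path $\Pi_j$},&\text{(20c)}\\
&\sum_ap_ax_a\le mD.&&&\text{(20d)}
\end{aligned}$$

Algorithm 1 turns any feasible point into a policy. The counter $L_i$ protects against long chains. A second counter, $M_i$, protects against a large total load.

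> **Algorithm 1: Timetable policy**
>
> **Data:** A feasible point $(x,u,z)$ of (20).
>
> **Offline:** Compute the timetable (16), and set $c:=\alpha(8\gamma+4)$.
>
> **Online:** Whenever a processor is free and a ready job is waiting:
> 1. Choose any waiting ready job $i$.
> 2. Compute $L_i$ from (17).
> 3. Set $M_i:=\big\lfloor\frac1{3mD}\sum_{j\text{ already completed}}\tau_j\big\rfloor$.
> 4. Run $i$ to completion on that processor, executing each block $a$ at speed $c\,\gamma^{\max\{L_i,M_i\}}\,w_a/x_a$.

**Theorem 6** *For every workflow and every $m$, we have $\mathcal V\le\mathcal E_G^*(D)$. For every feasible point $(x,u,z)$ of (20), Algorithm 1 meets the deadline on every realization, and its expected energy is at most $2.85\,c^{\alpha-1}\mathcal E(x)$.*

*Proof* **Lower bound.** Take a feasible policy, its induced durations $x$, and the vectors $u,z$ of Theorem 2. Its expected energy is $\mathcal E(x)$, and (20b) holds. By (4),

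$$\sum_ap_ax_a\le\mathbb E\Big[\sum_at_a\Big]\le mD .$$

Let $P$ be a possible path of job $j$. By (F1), (F2) and (4),

$$D\ge\mathbb E[R_j+T_j\mid\Pi_j=P]=\mathbb E[R_j]+\sum_{a\in P}\mathbb E[t_a\mid a\in\Pi_j]\ge\frac{u_j}{2\kappa}+\sum_{a\in P}x_a.$$

So $(x,u,z)$ is feasible for (20), and $\mathcal V\le\mathcal E_G^*(D)$.

**Deadline.** Fix a realization. Under Algorithm 1, job $i$ takes time $T_i=c^{-1}\gamma^{-\max\{L_i,M_i\}}\tau_i$. No processor is idle while a ready job waits, so Graham's bound [5] applies:

$$\max_iC_i\le\max_{\mathcal C\text{ chain}}\sum_{i\in\mathcal C}T_i+\frac1m\sum_iT_i.\tag{21}$$

To see this, start from a job that finishes last and pass repeatedly to an ancestor that finishes last. Whenever no job of the resulting chain is running, all processors are busy.

By Lemma 3 and (20c), $b_i+\tau_i\le2u_i+\tau_i\le4\kappa D=8\gamma D$. Lemma 4 then bounds the first term of (21) by $8\alpha\gamma D/c$.

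For the second term, fix $r\ge0$ and consider the jobs with $M_i=r$, at the moment when the last of them starts. Since the first of them started, the total nominal duration of completed jobs has stayed in $[3rmD,\,3(r+1)mD)$. Those among them that are complete therefore have total nominal duration less than $3mD$. At most $m$ of them are not complete, and each has $\tau_i\le D$ by (20c). Thus $\sum_{i:M_i=r}\tau_i\le4mD$, and

$$\frac1m\sum_iT_i\le\frac{4D}{c}\sum_{r\ge0}\gamma^{-r}=\frac{4\alpha D}{c}.$$

By the choice of $c$, the two bounds add up to $D$.

**Energy.** Let $\bar M_i:=\frac1{3mD}\sum_{j\ne i}\tau_j$. Then $M_i\le\bar M_i$, and the pair $(L_i,\bar M_i)$ is independent of $\Pi_i$. For $y\in[0,1]$ we have $e^{y/3}\le1+(e^{1/3}-1)y$. Apply this to $y=\tau_j/(mD)$, and use independence and (20d):

$$\mathbb E[e^{\bar M_i}]\le\exp(e^{1/3}-1)<1.486.$$

The energy of job $i$ is its nominal energy multiplied by

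$$c^\beta\gamma^{\beta\max\{L_i,M_i\}}\le c^\beta\big(e^{L_i}+e^{\bar M_i}-1\big).$$

The right side is independent of $\Pi_i$, and by (18) its mean is less than $2.85\,c^\beta$. Summing over the jobs completes the proof. □

### 6.2 Efficient Computation

**Theorem 7** *Fix a rational $\alpha>1$. There is a deterministic polynomial-time algorithm that, given an instance of the model of Section 3 with rational data, computes a feasible non-preemptive policy with expected energy at most*

$$6\,(12\alpha)^{\alpha-1}\,\mathcal E_G^*(D).$$

*Proof* Each expectation in (6) is a sum over the paths of one job, and there are at most $N+K$ paths in total. After we add one variable for each positive part, (20b)–(20d) become a linear system with $O(K^2(N+K))$ variables and constraints.

One feasible point is

$$x_a=\frac DN,\qquad u_i=\frac{\kappa D}{N}\cdot\big|\{\text{blocks of jobs in }A_i\}\big|,\qquad z=0.$$

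Indeed, $u_j\le u_i$ for $j\in A_i$. Each positive part in (6) is therefore at most $\tau_j$, which is at most $D/N$ times the number of blocks of $j$. Constraints (20c) and (20d) are immediate.

Choose a rational $\varepsilon\in(0,1)$, depending only on $\alpha$, with $(1-\varepsilon)^{-\beta}\le1.02$. Mixing any feasible point with the one above, with weights $1-\varepsilon$ and $\varepsilon$, increases the objective by a factor of at most $1.02$. We may therefore impose $x_a\ge\varepsilon D/N$. We also have $x_a\le D$ by (20c).

On this interval, each term of $\mathcal E(x)$ is approximated within a factor $1.02$ by a maximum of $O(\log(2N))$ affine functions with rational coefficients. It suffices to round its tangents on a geometric grid. One linear program of polynomial size thus gives a feasible point with $\mathcal E(x)\le1.05\,\mathcal V$.

Each date $b_i$ is either $0$ or a possible value of $b_j+\tau_j$ for some ancestor $j$, and it is found by sorting these values. It is a sum of distinct coordinates of $x$, so its encoding length is polynomial.

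Finally, $8\gamma+4=12\big(1+\frac2{3\beta}\big)$, so $c^\beta\le e^{2/3}(12\alpha)^\beta$. The result follows from Theorem 6 and $2.85\cdot1.05\cdot e^{2/3}<6$. □

### 6.3 Makespan Objectives

The same method applies to stochastic versions of the makespan problems of [4, 6, 9].

**Corollary 8** *Under the assumptions of Theorem 7, remove the deadline and let $c_0:=8\alpha\gamma+1$. The least expected makespan of an online policy on $m$ processors can be approximated, by a policy computed in polynomial time,*

- *within a factor $2.5^{1/(\alpha-1)}c_0$, subject to a budget $\bar{\mathcal E}$ on expected energy;*
- *within a factor $2.5^{1/\alpha}(c_0+1)$, subject to a cap $\bar P$ on total power at all times.*

*Proof* Add an empty job $*$ after all the others. In (20), replace (20c) and (20d) by $u_*\le2\kappa$ and $\sum_ap_ax_a\le m$, and call the new value $\mathcal V_1$.

Consider a policy with expected makespan $T$ and expected energy $\mathcal E$. Dividing the point given by Theorem 2 by $T$ gives a feasible point of the new program, by (4). Hence

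$$\mathcal E\,T^\beta\ge\mathcal V_1.\tag{22}$$

As in Theorem 7, now with $\varepsilon/N\le x_a\le m/p_a$, compute a feasible point such that $U:=2.37\,\mathcal E(x)\le2.5\,\mathcal V_1$. Run Algorithm 1 with $c=1$ and all $M_i=0$. By (18), the expected energy is at most $U$. As in (19), the longest chain has expected duration at most $\alpha\Phi_*(b_*)\le8\alpha\gamma$. By (21), the expected makespan is at most $c_0$. Dividing all speeds by $\theta$ changes these two bounds to $U\theta^{-\beta}$ and $c_0\theta$.

For the budget, take $\theta=(U/\bar{\mathcal E})^{1/\beta}$. The budget is respected. By (22), every policy that respects it satisfies $\theta\le2.5^{1/\beta}T$.

For the cap, take $\theta=(U/\bar P)^{1/\alpha}$, so that the expected energy is at most $\bar P\theta$. Whenever the total power $P(t)$ exceeds $\bar P$, slow all processors by the factor $P(t)/\bar P$. This enforces the cap and adds at most $\theta$ to the expected makespan. Every policy that respects the cap has $\mathcal E\le\bar PT$, so (22) gives $\theta\le2.5^{1/\alpha}T$. □

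### 6.4 Comparison with a Clairvoyant Scheduler

We finally use the relaxation to prove the gap announced in Section 4.2.

**Proposition 9** *Fix $\alpha>1$. There are workflows with arbitrarily large $K$ and unlimited processors on which $\mathcal E_G^*(D)$ exceeds the expected clairvoyant optimum by a factor $\Omega\big((\log K/\log\log K)^{\alpha-1}\big)$. In these workflows, every size is known as soon as its job is ready.*

*Proof* Let $D=1$. Take a complete $n$-ary tree with $n$ levels, directed from the leaves (level $1$) to the root (level $n$). Then $n=\Theta(\log K/\log\log K)$. Each of the $n^{n-r}$ jobs of level $r$ consists of one block of work $n^{(r-n)/\alpha}$ with probability $1/n$, and is empty otherwise.

A clairvoyant scheduler can give time $2^{-B-1}$ to each nonempty job, where $B$ is the number of nonempty jobs that follow it on its path to the root. These numbers are distinct along any chain, so the deadline is met. By the estimate (5), each level costs $O(1/n)$ in expectation. The total is $O(1)$.

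For the online bound, take a feasible point of (20) and average it over the automorphisms of the tree. By convexity, it stays feasible and its objective does not increase. We may thus assume that $x$ and $u$ depend only on the level, and we index them by level.

Let $\Delta_r:=u_{r+1}-u_r$. Apply (6) to a job $i$ of level $r+1$ and one of its immediate predecessors $k$. The set $A_i\setminus A_k$ contains all $n$ immediate predecessors of $i$, each of which is nonempty with probability $1/n$. Hence

$$\Delta_r\ge z_{ki}+\kappa\,(x_r-\Delta_r-z_{ki})^+\ge x_r-\Delta_r .$$

Summing over $r<n$ and using (20c) at the root gives $\sum_{r=1}^nx_r\le2u_n+x_n\le4\kappa$. Therefore

$$\mathcal E(x)=\frac1n\sum_{r=1}^nx_r^{-\beta}\ge\Big(\frac n{4\kappa}\Big)^\beta .$$

By Theorem 6, the same lower bound holds for $\mathcal E_G^*(1)$. □

## 7 Conclusion and Future Work

For workflows with independent, finitely supported job sizes and power $s^\alpha$, the optimal online energy under a hard deadline can be approximated in polynomial time within a factor that depends only on $\alpha$. The policy stores one speed profile and one date per job. During execution it only counts late ancestors and keeps track of the completed load.

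Several questions remain open.

- *The best constant.* We do not know whether an approximation scheme exists for unlimited processors, or whether the factor can be reduced to $2^{O(\alpha)}$.
- *Bounded speeds.* Algorithm 1 uses high speeds on unlikely realizations. Our guarantee does not cover a maximum speed for which the worst case only just fits before the deadline.
- *Nested branching.* Our model places flowcharts inside a workflow. A random branch that launches a whole parallel sub-workflow makes the jobs dependent, and the proof of Theorem 2 no longer applies.
- *Unknown distributions.* Program (20) involves only expectations over one job at a time. It would be useful to know how many past executions are needed to retain a constant factor.
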